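# Saddle points of the infeasibility can attract an Augmented Lagrangian algorithm with adaptive tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Prudente showed that the subproblem tolerances of the Augmented Lagrangian method Algencan need not tend to zero along runs that approach infeasible points. They proposed to tie the tolerances to the infeasibility by means of a forcing function. Limit points remain stationary for the sum of squares of infeasibilities, and one expects them to be local minimizers. We show that this expectation can fail completely when the subproblems are solved by warm-started projected gradient steps of constant scaled length. For every forcing function and every choice of the outer parameters, we construct a feasible problem in three variables on which, for all sufficiently short steps, the adaptive algorithm converges from every initial point to a nondegenerate saddle point of the infeasibility. With tolerances that tend to zero, the same solver produces only KKT limit points, again from every initial point. Both statements survive small $C^2$ perturbations of the data. We also bound the step lengths for which a set of positive measure can be trapped locally, assuming projected multiplier updates, no vanishing constraint at the saddle point, and steps no longer than the inverse of the Hessian norm. The bound is sharp up to the factor $4\gamma/(\gamma-1)$, where $\gamma$ is the growth factor of the penalty parameter.

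**Keywords** Augmented Lagrangians · Nonlinear programming · Infeasibility · Saddle points · Stopping criteria

## 1 Introduction

When a local optimization algorithm ends at an infeasible point, the user would like to know that the infeasibility cannot be reduced nearby. The usual convergence theorems only say that the point is stationary for an infeasibility measure. The difference is commonly disregarded, because saddle points are unstable and a new initial point is expected to avoid them.

In Algencan [1], the subproblems are solved with tolerances $\varepsilon_k\to0$. Martínez and Prudente [6] proved that bounded tolerances are enough for stationarity with respect to $\Phi=\frac12\|h\|^2$, where $h(x)=0$ are the constraints. They introduced the rule $\varepsilon_k=\varphi(\|h(x^k)\|)$, which saves work on runs that are going to fail. They describe the resulting limit points as being, in general, local minimizers of $\Phi$, and they conjecture that such rules make restarting from new initial points more reliable. Complexity bounds for reaching approximately stationary points of $\Phi$ with Algencan are given in [2]. A penalty method whose accuracy depends on the infeasibility is analyzed in [4], under a Polyak–Łojasiewicz condition on the constraints.

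There are good reasons to expect local minimizers. The gradient method with short constant steps avoids strict saddle points from almost every initial point [5]. This has been extended to prescribed sequences of steps and maps [8, 11], to a stabilized line search [7], and to gradient flows with a growing penalty [12]. The exceptions that we know of rely on a saddle point at the boundary of the feasible set [10] or on a singular iteration map [7, Remark 6].

In this paper we will show that the stationarity result of [6] cannot be improved to local minimality, not even for generic data and random initial points. We use the projected gradient method for the subproblems, with step $\beta/\rho_k$, where $\rho_k$ is the penalty parameter. This solver meets the requirements of [6]. The results are the following.

- With short steps and convergent multiplier estimates, convergence to an interior nondegenerate saddle point of $\Phi$ forces $\liminf\varepsilon_k>0$, unless a certain inner product vanishes (Theorem 3.1).
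- For every $\varphi$ and all outer parameters, there is an open set of feasible problems on which, for all small $\beta$, the adaptive rule leads to such a saddle point from *every* initial point. On the same problems, the rule $\varepsilon_k\to0$ leads to KKT points from every initial point (Theorem 4.1). For an open set of initial points, a linear objective and one quadratic constraint suffice.
- Let $-\theta$ be the least eigenvalue of $\nabla^2\Phi$ at the saddle point. Under the local hypotheses of Section 5, only a null set can be trapped if $\beta\theta>1/(\gamma-1)$, whereas open sets can be trapped if $\beta\theta\le1/(4\gamma)$ (Theorems 5.1 and 5.2).

The cause is the stopping test. It decides how many inner steps are taken, and so it acts as a feedback that can keep the unstable component under control. The idea that a discrete-valued feedback can confine an unstable system comes from quantized control [3]. The counting argument of Theorem 5.1 is modeled on the data-rate theorems of that field [9].

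**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated matrix norm. The $i$-th component of $y$ is $[y]_i$ or $y_i$, and $t_+=\max\{0,t\}$. The projection on the box $\Omega$ is $P$. A point $x\in\Omega$ is stationary for $F$ if $P(x-\nabla F(x))=x$.

## 2 Algorithm

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega=\{x\in\mathbb R^n\mid a\le x\le b\}$ is a bounded box, and $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. Up to a term that does not depend on $x$, the Augmented Lagrangian is

$$L_\rho(x,\lambda)=f(x)+\lambda^Th(x)+\rho\,\Phi(x),\qquad \Phi(x)=\tfrac12\|h(x)\|^2 .$$

We write $L_k=L_{\rho_k}(\cdot,\bar\lambda^k)$. The optimality measure of [6] is

$$\mathcal E_k(x)=\max_i\max\big\{[\nabla L_k(x)]_i\min\{1,x_i-a_i\},\ -[\nabla L_k(x)]_i\min\{1,b_i-x_i\}\big\}.$$

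It is continuous and vanishes exactly at the stationary points of $L_k$. It equals $\|\nabla L_k(x)\|_\infty$ if $x$ is at distance at least 1 from the boundary of $\Omega$.

The method below is Algorithm 2.1 of [6] for equality constraints, with the subproblem solver specified.

**Algorithm 2.1**

Let the *outer parameters* $\lambda_{\min}<\lambda_{\max}$, $\gamma>1$, $0<\tau<1$, $\rho_1>0$ be given. Let $\beta>0$, $x^0\in\Omega$ and $\bar\lambda^1\in[\lambda_{\min},\lambda_{\max}]^m$. Set $k\leftarrow1$.

**Step 1.** Starting from $x^{k,0}=x^{k-1}$, compute
$$x^{k,\ell+1}=P\big(x^{k,\ell}-(\beta/\rho_k)\nabla L_k(x^{k,\ell})\big).$$
Let $x^k$ be the first of the points $x^{k,\ell}$, $\ell\ge0$, that satisfies
$$\mathcal E_k(x)\le\varepsilon_k. \tag{2}$$

**Step 2.** If $k=1$ or
$$\|h(x^k)\|_\infty\le\tau\|h(x^{k-1})\|_\infty, \tag{3}$$
set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

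**Step 3.** Choose $\bar\lambda^{k+1}\in[\lambda_{\min},\lambda_{\max}]^m$. Set $k\leftarrow k+1$ and go to Step 1.

The tolerances are either *prescribed*, that is, a given bounded sequence of positive numbers, or *adaptive*:

$$\varepsilon_k=\varphi(\|h(x)\|), \tag{4}$$

where $x$ is the point being tested. We only assume that $\varphi\ge0$ is continuous and that $\varphi(t)>0$ for $t>0$. This covers the forcing functions of [6], as well as constant tolerances. Adaptive tolerances are bounded because $\Omega$ is compact.

We call $\beta$ a *descent step* if $1/\beta$ is a Lipschitz constant of $\nabla L_\rho(\cdot,\lambda)/\rho$ on $\Omega$ for all $\rho\ge\rho_1$ and $\lambda\in[\lambda_{\min},\lambda_{\max}]^m$. Every small $\beta$ is a descent step. For such a step, each inner iteration decreases $L_k/\rho_k$ by at least $\|x^{k,\ell+1}-x^{k,\ell}\|^2/(2\beta)$. Hence the limit points of an infinite inner sequence are stationary for $L_k$, and Step 1 terminates when the tolerance is prescribed.

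By a *saddle point* we mean an interior point $x^*$ of $\Omega$ such that $\nabla\Phi(x^*)=0$ and $H_*=\nabla^2\Phi(x^*)$ is nonsingular with a negative eigenvalue. Such a point is infeasible.

The following is contained in [6, Lemmas 2.3 and 2.4].

**Lemma 2.1** *Every limit point of an infinite sequence $\{x^k\}$ generated by Algorithm 2.1 is stationary for $\Phi$. If $\{\rho_k\}$ is bounded, then $h(x^k)\to0$.*

## 3 Tolerances that tend to zero

We first show that the original rule gives a protection against saddle points which holds for every initial point.

**Theorem 3.1** *Assume that $\beta$ is a descent step, that $\{x^k\}$ converges to a saddle point $x^*$, and that $\nabla f(x^*)+\nabla h(x^*)\bar\lambda^k$ converges to a vector $v_*$. Let $u$ be an eigenvector of $H_*$ with negative eigenvalue, and let $d=\min\{1,\operatorname{dist}(x^*,\partial\Omega)\}$. Then*

$$\liminf_{k\to\infty}\varepsilon_k\ \ge\ d\,\Big(1-\frac1\gamma\Big)\frac{|v_*^Tu|}{\|u\|_1}.$$

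*Proof* Since $h(x^*)\ne0$, the test (3) fails for large $k$. Thus $\rho_{k+1}=\gamma\rho_k$ eventually, and $\Psi_k=L_k/\rho_k$ tends to $\Phi$ in $C^2(\Omega)$. In particular, $\beta\|H_*\|\le1$.

We claim that $\max_\ell\|x^{k,\ell}-x^*\|\to0$. Indeed, $\Psi_k(x^{k-1})-\Psi_k(x^k)\to0$, so the longest inner step of iteration $k$ tends to zero. For small $s>0$ and large $k$, the steps taken from the shell $s/2\le\|x-x^*\|\le s$ have length bounded away from zero. Since $x^{k-1}$ and $x^k$ tend to $x^*$, the inner sequence can neither visit this shell nor jump over it. This proves the claim.

Let $T_k$ be the number of inner steps, and write $G^\ell=\nabla L_k(x^{k,\ell})$ and $g^k=\nabla L_k(x^k)$. For large $k$ the projection is inactive, and the mean value formula gives

$$G^{\ell+1}=(I-\beta H_*)G^\ell+\delta^\ell,\qquad\|\delta^\ell\|\le\eta_k\|G^\ell\|,\qquad\eta_k\to0. \tag{5}$$

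By (2), $G^{T_k}=g^k$ is bounded. Since $\rho_k=\gamma\rho_{k-1}$,

$$G^0=\gamma g^{k-1}-(\gamma-1)v_*+o(1), \tag{6}$$

which is bounded too.

The eigenvalues of $I-\beta H_*$ are nonnegative and different from 1. Let $z$ be a unit eigenvector with eigenvalue $\zeta$. Summing the inequalities $\big||z^TG^{\ell+1}|-\zeta|z^TG^\ell|\big|\le\|\delta^\ell\|$, we get

$$|1-\zeta|\sum_{\ell<T_k}|z^TG^\ell|\le\|G^0\|+\|G^{T_k}\|+\eta_k\sum_{\ell<T_k}\|G^\ell\|.$$

Adding over an orthonormal basis of eigenvectors shows that $\sum_{\ell<T_k}\|G^\ell\|$ is bounded. Therefore $\sum_{\ell<T_k}\|\delta^\ell\|\to0$.

Now let $\zeta>1$ be the eigenvalue associated with $u$. Choose the sign of $u$ so that $v_*^Tu\ge0$, and put $s_k=u^Tg^k$. By (5) and (6),

$$\gamma s_{k-1}=(\gamma-1)v_*^Tu+\zeta^{-T_k}s_k+o(1).$$

Hence the finite number $s=\liminf s_k$ satisfies $\gamma s\ge(\gamma-1)v_*^Tu+\min\{s,0\}$. This excludes $s<0$, and so $s\ge(1-1/\gamma)v_*^Tu$. Finally, (2) gives $s_k\le\|u\|_1\varepsilon_k/(d-o(1))$. □

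If $m=1$, then $\nabla h(x^*)=0$, and the hypothesis on the multipliers holds with $v_*=\nabla f(x^*)$. The rule (4) escapes the protection of Theorem 3.1, because its tolerances tend to $\varphi(\|h(x^*)\|)>0$.

## 4 A saddle point that attracts every initial point

The formulas (5) and (6) suggest a model for one outer iteration with short steps. The gradient $r$ is replaced by $\gamma r-(\gamma-1)v$. Then it follows the flow $r'=-Hr$ until it enters the cube $\|r\|_\infty\le1$. We will make this return map a contraction, although $H$ has a negative eigenvalue.

Consider the orthogonal vectors

$$q_0=(1,0,-2),\qquad q_1=(2,1,1),\qquad q_2=(2,-5,1).$$

Let $H$ be the symmetric matrix with these eigenvectors and with eigenvalues $-3$, $4$, $44$, respectively. Define

$$y(s)=\tfrac1{17}\big(-3e^{-3s}q_0+11e^{4s}q_1-e^{44s}q_2\big),\qquad r^*=y(0)=\big(1,\tfrac{16}{17},\tfrac{16}{17}\big).$$

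Then $y'=Hy$. Given $\gamma>1$ and $T\ge4$, we put

$$v=\frac{\gamma r^*-y(T)}{\gamma-1},\qquad Y_r(t)=e^{-tH}\big(\gamma r-(\gamma-1)v\big)=y(T-t)+\gamma e^{-tH}(r-r^*).$$

**Lemma 4.1** *If $T$ is large enough, there exist a compact neighborhood $K$ of $r^*$ and $\delta\in(0,1/3)$ with the following property. For every $r\in K$ there is $T_r\in[T-1,T+1]$ such that:*

(i) $\|Y_r(t)-y(T-t)\|\le1/2$ *for* $0\le t\le T+1$;

(ii) $\|Y_r(T_r)\|_\infty\le1-3\delta$;

(iii) *if $0\le t\le T_r$, $\|z-Y_r(t)\|\le\delta$ and $\|z\|_\infty\le1+\delta$, then $z\in K$.*

*Proof* Let us first show that $\|y(s)\|_\infty>1$ for all $s>0$. We have

$$17y_1(s)=-3e^{-3s}+22e^{4s}-2e^{44s},\qquad 17y_2(s)=11e^{4s}+5e^{44s}\ge16+264s.$$

So $y_2(s)>1$ for $s>1/264$. For $0<s\le1/264$ we have $e^{44s}<1.2$, whence $17y_1''(s)\ge-4322$. Since $17y_1'(0)=9$, it follows that $17y_1(s)\ge17+9s-2161s^2>17$.

By the implicit function theorem, the equation $[Y_r(t)]_1=1$ has a smooth solution $t(r)$ near $r^*$, with $t(r^*)=T$. The map $\mathcal P(r)=Y_r(t(r))$ fixes $r^*$. Its derivative there is

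$$J=\gamma Qe^{-TH},\qquad Qz=z-\tfrac{17}9z_1Hr^*.$$

Since $17Hr^*=9q_0+44q_1-44q_2$, we get $Qq_0=\frac{44}9(q_2-q_1)$. Thus $\Pi Q\Pi=0$, where $\Pi$ is the orthogonal projection on the span of $q_0$. As $\|e^{-TH}-e^{3T}\Pi\|=e^{-4T}$, we obtain

$$J^2=\gamma^2Q\big(e^{-TH}Qe^{-TH}\big)=O(e^{-T}).$$

For large $T$, therefore, the spectral radius of $J$ is less than $1/2$, and there is a norm on $\mathbb R^3$ in which $J$ has operator norm less than $1/2$. Let $K_\varrho$ be the closed ball of this norm with center $r^*$ and radius $\varrho$. For small $\varrho$, we have $\mathcal P(K_\varrho)\subset K_{\varrho/2}$, and (i) holds on $K_\varrho$.

Choose $s_1\in(0,1)$ so that, for $|t-T|\le s_1$, the first component of $y(T-t)$ is positive with negative $t$-derivative, and the other two have modulus less than 1. If $\varrho$ is small, the same holds for $Y_r$ for all $r\in K:=K_\varrho$. Moreover, $|t(r)-T|<s_1/2$, and $\|Y_r(t)\|_\infty>1$ on $[0,T-s_1]$. Consequently, $\|Y_r(t)\|_\infty$ is greater than 1 on $[0,t(r))$ and less than 1 on $(t(r),T+s_1]$.

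Take $s_2\in(0,s_1/2)$ such that $Y_r(t)\in K_{3\varrho/4}$ whenever $r\in K$ and $|t-t(r)|\le s_2$. Put $T_r=t(r)+s_2$. By compactness, for small $\delta$ we have (ii), and also $\|Y_r(t)\|_\infty\ge1+3\delta$ on $[0,t(r)-s_2]$. We may assume that the $\delta$-neighborhood of $K_{3\varrho/4}$ is contained in $K$. Then (iii) follows. □

Lemma 4.1 will trap an open set of initial points. To trap all of them, we add to the objective a convex term that sends the first iterates to one point of the trap and then has no further effect. Define

$$W(t)=H^{-1}\big(y(T-t)-v\big),\qquad p=W(1),$$

so that $W'=-(v+HW)$.

**Lemma 4.2** *If $T$ is large enough, there is a convex $C^2$ function $\chi\ge0$, whose zero set is a polytope $C$, such that:*

(i) $W(t)\in C$ *for $1\le t\le T+1$, and $W(t)$ is interior to $C$ if $t>1$;*

(ii) $\sigma^{-1}H^{-1}(z-v)\in C$ *if $\sigma\ge\gamma$ and $\|z-y(T-t)\|\le1$ for some $t\in[0,T+1]$;*

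(iii) $(v+Hw/\gamma)^T(w-p)\ge3\|w-p\|_1$ *for all $w\in C$;*

(iv) $q_2^T\nabla\chi(w)\le0$ *if $\|w-W(t)\|\le1$ for some $t\in[1,T+1]$.*

*Proof* Write vectors as $d=d_0q_0+d_1q_1+d_2q_2$, and let $D=\{d\mid |d_0|\le d_2,\ |d_1|\le d_2\}$. For $d\in D$,

$$d^THd=-15d_0^2+24d_1^2+1320d_2^2\ge0,\qquad q_2^Td=30d_2\ge2\|d\|_1. \tag{7}$$

Let $1<t\le T+1$ and $\mu=\min\{1,t-1\}$. The vector $d=W(t)-p=-\int_1^ty(T-s)\,ds$ satisfies

$$17d_2\ge\mu e^{44(T-2)},\qquad 17\max\{|d_0|,|d_1|\}\le11\mu Te^{4T}.$$

So it is interior to $D$ when $T$ is large.

Put $B=e^{44T}/(17\cdot44(\gamma-1))$ and $c=1+(\gamma-1)e^{-44}\in(1,\gamma)$. As $T\to\infty$, uniformly for $t\in[0,T+1]$,

$$v=44Bq_2+o(B),\qquad W(t)=-B\big(1+(\gamma-1)e^{-44t}\big)q_2+o(B).$$

In particular, $p=-cBq_2+o(B)$. The points in (ii) are therefore of the form $p+c'Bq_2+o(B)$ with $c'\ge c-1$, and they belong to $p+D$ for large $T$. Also,

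$$v+Hp/\gamma=44B(1-c/\gamma)q_2+o(B).$$

Together with (7), this gives the inequality in (iii) on all of $p+D$, for large $T$.

Fix such a $T$. Choose $R_0$ larger than the $d_2$-coordinate of $d=w-p$ for all the points $w$ that appear in (ii) and (iv). With $d=w-p$, define

$$\chi(w)=(d_2-R_0)_+^3+\sum_{i=0,1}\big[(d_i-d_2)_+^3+(-d_i-d_2)_+^3\big].$$

Its zero set is $C=\{p+d\mid d\in D,\ d_2\le R_0\}$, so (i)–(iii) hold. At the points in (iv), the first term vanishes together with its gradient, and the other terms are nonincreasing in the direction $q_2$. □

**Theorem 4.1** *Let $\varphi$ and the outer parameters be given, and let $\Omega=[-2,2]^3$ and $m=1$. There exist a convex $C^2$ function $f_0$, a quadratic function $h_0$, a neighborhood $\mathcal N$ of $(f_0,h_0)$ in the $C^2(\Omega)$ topology, and $\bar\beta>0$ such that the following statements hold for all $(f,h)\in\mathcal N$, all $\beta\in(0,\bar\beta]$, and all choices of the multipliers $\bar\lambda^k$.*

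(a) *Problem (1) is feasible. The function $\Phi$ has exactly one infeasible stationary point $x^*$, and it is a saddle point.*

(b) *With the adaptive tolerances (4), for every $x^0\in\Omega$, Step 1 always terminates, $\rho_{k+1}=\gamma\rho_k$ for all $k\ge2$, and $x^k\to x^*$.*

(c) *With prescribed tolerances such that $\liminf\varepsilon_k=0$, for every $x^0\in\Omega$ we have $h(x^k)\to0$. If $\varepsilon_k\to0$, every limit point is a KKT point of (1).*

*The function $f_0$ can be taken linear if (b) is only required for $x^0$ in a nonempty open set.*

*Proof* Fix $T$, $K$, $\delta$, $\chi$ and $C$ as in Lemmas 4.1 and 4.2. Let $R$ be so large that the ball $\|w\|\le R$ contains the 1-neighborhood of $C$ and all the points $H^{-1}(z-v)$ with $\|z-y(T-t)\|\le1$, $0\le t\le T+1$. Define

$$h_0(x)=\Delta+\tfrac M2x^THx,\qquad f_0(x)=\omega v^Tx+\Lambda\omega\nu\,\chi(x/\nu),$$

where

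$$\omega=\varphi(\Delta),\qquad\nu=\frac{\omega}{\gamma\rho_1\Delta M}.$$

We also write $\alpha=\beta\Delta M$. The constants are chosen in this order: a small $\eta>0$, then large $\Delta$, $M$ and $\Lambda$, and finally small $\mathcal N$ and $\bar\beta$. We require from the start that $2\eta\le\delta$, that $(1-\eta)/(1+\eta)>\tau$, and that all $\beta\le\bar\beta$ are descent steps.

*Scaled variables.* If $\mathcal N$ is small, $\nabla h$ has a unique zero $x^*$ in $\Omega$, as close to the origin as we wish. Moreover, $\nabla h(x)=M(H+X(x))(x-x^*)$, where the matrix $X(x)$ is uniformly small. For $\rho\ge\rho_1$, put

$$\sigma=\frac{\rho}{\gamma\rho_1},\qquad w=\frac{x-x^*}\nu,\qquad r=v+\sigma Hw.$$

Direct calculation gives

$$\nabla L_\rho(x,\lambda)/\omega=r+\Lambda\nabla\chi(w)+\xi, \tag{8}$$

where

$$\xi=\Big[\frac{\nabla f(x)}\omega-v-\Lambda\nabla\chi(w)\Big]+\Big[\Big(\frac\lambda{\rho\Delta}+\frac{h(x)}\Delta\Big)(H+X(x))-H\Big]\sigma w.$$

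The first bracket is uniformly small on $\Omega$ when $\mathcal N$ is small. The quotient $\lambda/(\rho\Delta)$ is small when $\Delta$ is large. If $\sigma\|w\|\le R$, then $\|w\|\le\gamma R$, so $\nu w$ and $h_0(\nu w)-\Delta$ are $O(1/M)$. We may therefore choose the constants so that $\sigma\|w\|\le R$ implies

$$x\in[-1,1]^3,\quad\|\xi\|\le\eta,\quad|h(x)/\Delta-1|\le\eta,\quad|\varphi(|h(x)|)/\omega-1|\le\eta. \tag{9}$$

This holds for all $\rho\ge\rho_1$ and $\lambda\in[\lambda_{\min},\lambda_{\max}]$, and $\Delta$ and $M$ do not depend on $\Lambda$.

In the region $\sigma\|w\|\le R$, we have the following facts.

- The test (3) fails for any two points.
- Multiplying $\rho$ by $\gamma$ replaces $r$ by $\gamma r-(\gamma-1)v$.
- An inner step that stays in the region is
$$w^+=w-(\alpha/\sigma)\big(r+\Lambda\nabla\chi(w)+\xi\big). \tag{10}$$
- Where $\Lambda\nabla\chi(w)=0$, the adaptive test is satisfied if $\|r\|_\infty\le1-\delta$, and it fails if $\|r\|_\infty>1+\delta$.

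By Lemma 4.1, the last fact has the following consequence for small $\alpha$.

(S) Let $\bar r\in K$. Suppose that the points generated by (10) satisfy $\Lambda\nabla\chi(w^\ell)=0$ and $\|r^\ell-Y_{\bar r}(t_\ell)\|\le\delta/2$, where the times $t_\ell\ge0$ increase by $\alpha$ and run up to the last one not exceeding $T_{\bar r}$. Then the last of these points satisfies the test, and every one of them that satisfies the test has $r^\ell\in K$.

*The first two iterations.* Here $\rho=\rho_1$ and $\sigma=1/\gamma$. Let $x\in\Omega$ be any point that satisfies the adaptive test. Since the sides of $\Omega$ have length 4,

$$\nabla L_k(x)^T(x-x')\le12\,\mathcal E_k(x)\le12\,\varphi(|h(x)|)\qquad\text{for all }x'\in\Omega.$$

Take $x'=x^*+\nu p$. In (8), the sum $r+\xi$ is bounded on $\Omega$ independently of $\Lambda$. By convexity of $\chi$, we deduce that

$$\Lambda\chi(w)\le\Lambda\nabla\chi(w)^T(w-p)\le c_1,$$

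where $c_1$ does not depend on $\Lambda$. For large $\Lambda$, then, $w$ is as close to $C$ as we wish, and (9) applies. The test gives $\|\nabla L_k(x)/\omega\|_\infty\le1+\eta$. Since $\nabla\chi(w)^T(w-p)\ge0$, we get

$$(v+Hw/\gamma)^T(w-p)\le(1+2\eta)\|w-p\|_1\le2\|w-p\|_1.$$

By Lemma 4.2(iii), the only point of $C$ that satisfies this inequality is $p$. By compactness, we may fix $\Lambda$ so large that $\|w-p\|\le\eta$.

In particular, the stationary points of $L_1$ and $L_2$ lie in this ball, where the tolerance is positive. So Step 1 terminates for $k=1,2$, whatever $x^0$ is, and both $x^1$ and $x^2$ satisfy $\|w-p\|\le\eta$. It follows that $\rho_3=\gamma\rho_1$.

*The third iteration.* Now $\sigma=1$. Let $t_\ell=1+\ell\alpha$ and $e_\ell=\|w^\ell-W(t_\ell)\|$, so that $e_0\le\eta$. For small $\alpha$, the map $w\mapsto w-\alpha\Lambda\nabla\chi(w)$ is nonexpansive on the ball $\|w\|\le R$. It fixes $W(t_\ell)$, by Lemma 4.2(i). Hence (10) gives

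$$e_{\ell+1}\le(1+44\alpha)e_\ell+c_2\alpha(\eta+\alpha),$$

and so $e_\ell\le c_3(\eta+\alpha)$ while $t_\ell\le T+1$. The constants $c_2$ and $c_3$ do not depend on $\eta$, $\Delta$, $M$ or $\Lambda$. For small $\eta$ and $\alpha$, this bound shows inductively that the points stay in the region of (9), and that

$$\|r^\ell-Y_{r^*}(t_\ell)\|=\|H(w^\ell-W(t_\ell))\|\le\delta/2.$$

If $t_\ell\le2$, then $q_2^TY_{r^*}(t_\ell)\le-\frac{30}{17}e^{88}$. By (8) and Lemma 4.2(iv), $q_2^T\nabla L_3/\omega<-16$. Since $\|q_2\|_1=8$, we have $\|\nabla L_3/\omega\|_\infty>2$, and the test fails.

The arc $W([2,T+1])$ is a compact subset of the interior of $C$. So, for small $\eta$ and $\alpha$, we have $w^\ell\in C$ when $2\le t_\ell\le T+1$. By (S), the third iteration ends with $r\in K$.

*The remaining iterations.* Suppose that iteration $k-1\ge3$ ends with $r=\bar r\in K$. Then $\rho$ is multiplied by $\gamma$, so $\sigma\ge\gamma$, and iteration $k$ starts from $r^0=Y_{\bar r}(0)$.

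If $\ell\alpha\le T+1$ and $\|r^\ell-Y_{\bar r}(\ell\alpha)\|\le\delta/2$, then $w^\ell\in C$ by Lemmas 4.1(i) and 4.2(ii). In that case (10) reads

$$r^{\ell+1}=r^\ell-\alpha H(r^\ell+\xi).$$

This is Euler's method for $r'=-Hr$, with a perturbation of size at most $44\eta$. Its error on $[0,T+1]$ is $O(\eta+\alpha)$, uniformly in $k$ and $\bar r$. By induction on $\ell$, the error stays below $\delta/2$ when $\eta$ and $\alpha$ are small. By (S), iteration $k$ ends with $r\in K$.

Thus $\sigma\|w\|\le R$ at all the iterates $x^k$, while $\sigma\to\infty$. This proves (b).

For the linear case, take $\Lambda=0$, and let $x^0$ be such that $r=Y_{\bar r}(0)$ at $\rho=\rho_1$, with $\bar r$ interior to $K$. These points form a nonempty open set. The first two iterations have the same $\rho$, and together they follow the curve $Y_{\bar r}$. By (S), both end in $K$. All the later iterations are treated as above, without using $C$.

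*Proof of (a).* The nonzero stationary points of $x^THx$ on $\Omega$ form a compact subset of $\partial\Omega$. At such a point, $x_i[Hx]_i\le0$ for all $i$, with strict inequality when $[Hx]_i\neq0$. Since $Hx\ne0$, we have $x^THx<0$. So $h_0<0$ at these points if $M$ is large. Similarly, the stationary points of $-h_0$ satisfy $x^THx\ge0$, and so $h_0\ge\Delta$ there.

By compactness, for small $\mathcal N$,

$$h<0\text{ at the stationary points of }h\text{ other than }x^*,\qquad h>0\text{ at those of }-h. \tag{11}$$

An infeasible stationary point of $\Phi$ is stationary for $h$ if $h>0$ there, and for $-h$ if $h<0$ there. By (11), it must be $x^*$. The Hessian $H_*=h(x^*)\nabla^2h(x^*)$ is close to $\Delta MH$, so $x^*$ is a saddle point. Finally, $h(x^*)>0>h(q_0)$ for large $M$, so the problem is feasible.

*Proof of (c).* By Lemma 2.1, we may assume that $\rho_k\to\infty$. By the same lemma and (a), the only possible limit points of $\{\Phi(x^k)\}$ are $0$ and $\Phi(x^*)$. Since $L_k$ decreases in Step 1, we have $\Phi(x^k)\le\Phi(x^{k-1})+O(1/\rho_k)$. So the sequence cannot pass infinitely often from the first value to the second. Hence either $h(x^k)\to0$ or $x^k\to x^*$.

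Letting $\sigma\to\infty$ in Lemma 4.2(ii), we see that $0\in C$. Thus

$$\nabla f_0(0)^Tq_0=\omega v^Tq_0=-\frac{15\,\omega}{17}\,\frac{\gamma-e^{-3T}}{\gamma-1}\ne0.$$

For small $\mathcal N$, it follows that $\nabla f(x^*)$ is not orthogonal to the eigenvector of $H_*$ with negative eigenvalue. Theorem 3.1 then excludes $x^k\to x^*$.

Finally, let $\varepsilon_k\to0$. The multipliers $\bar\lambda^k+\rho_kh(x^k)$ are bounded. Otherwise, dividing (2) by their modulus and taking limits, we would find a feasible stationary point of $h$ or $-h$, contrary to (11). Taking limits in (2), we obtain the KKT conditions. □

In this example the infeasibility has no local minimizers other than the feasible points. Nevertheless, with the adaptive rule, no number of restarts from new initial points finds one of them.

## 5 The length of the inner steps

Theorem 4.1 uses very short steps, which give the stopping test a fine control. We now show that a restriction on the step is unavoidable, and we find its order. The results of this section are local: they concern runs that start near $x^*$ with a large penalty parameter.

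**Theorem 5.1** *Let $x^*$ be a saddle point with $h_i(x^*)\ne0$ for all $i$, and let $-\theta$ be the least eigenvalue of $H_*$. Assume that $\bar\lambda^{k+1}$ is the projection of $\bar\lambda^k+\rho_kh(x^k)$ on $[\lambda_{\min},\lambda_{\max}]^m$, and that*

$$\beta\|H_*\|\le1,\qquad\beta\theta>\frac1{\gamma-1}.$$

*Then there is a closed ball $U$ centered at $x^*$ such that, for every large enough $\rho_1$ and every fixed $\bar\lambda^1$, the following set has Lebesgue measure zero: the set of $x^0$ for which some infinite run with bounded tolerances has all its inner iterates in $U$. The tolerances may depend on $x^0$ in any way.*

*Proof* The largest eigenvalue of $A=I-\beta H_*$ is $\zeta=1+\beta\theta$, and the hypothesis says that $1/\gamma+1/\zeta<1$. Let $\Pi$ be the orthogonal projection on the corresponding eigenspace. Since $A$ is positive semidefinite, $\zeta':=\|A(I-\Pi)\|<\zeta$. Choose $\eta>0$ so that $\hat\zeta=\zeta-2\eta$ satisfies

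$$\hat\zeta>\zeta'+2\eta,\qquad 1/\gamma+1/\hat\zeta<1.$$

Take a small ball $U$ in the interior of $\Omega$ and a large $\rho_1$. For every run that stays in $U$, the test (3) fails, so $\rho_k=\gamma^{k-2}\rho_1$ for $k\ge2$. Also, for $k\ge2$, $\bar\lambda^k$ is the vertex of $[\lambda_{\min},\lambda_{\max}]^m$ determined by the signs of $h(x^*)$. Thus the maps $F_k(x)=x-(\beta/\rho_k)\nabla L_k(x)$ are the same for all these runs. We may assume that

$$\|F_k(x)-F_k(x')-A(x-x')\|\le\eta\|x-x'\|\qquad\text{for all }x,x'\in U.$$

Therefore, if $d=x-x'$ satisfies $\|(I-\Pi)d\|\le\|\Pi d\|$, then $d^+=F_k(x)-F_k(x')$ satisfies the same inequality, and $\|\Pi d^+\|\ge\hat\zeta\|\Pi d\|$.

Since $H_*$ is nonsingular, $\|\nabla\Phi(x)\|\ge c\|x-x^*\|$ on $U$ for some $c>0$. By (2) and the boundedness of the tolerances, each run in $U$ satisfies $\|x^k-x^*\|\le j\gamma^{-k}$ for all $k$, for some integer $j$.

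Fix $j$. For integers $T_1,\dots,T_k\ge0$, let $Z(T_1,\dots,T_k)$ be the closed set of points of $U$ that remain in $U$ under $T_1$ applications of $F_1$, then $T_2$ applications of $F_2$, and so on, and that end within $j\gamma^{-k}$ of $x^*$. Two points of this set whose difference lies in the range of $\Pi$ are at distance at most $2j\gamma^{-k}\hat\zeta^{-(T_1+\dots+T_k)}$. By Fubini's theorem, the measure of the set is at most a constant, depending only on $U$, times this number.

Summing over $T_1,\dots,T_k$, we see that the initial points associated with $j$ lie in a set of measure at most

$$\text{const}\cdot j\,\big[\gamma(1-1/\hat\zeta)\big]^{-k}.$$

This tends to zero as $k\to\infty$. The result follows by taking the union over $j$. □

The next theorem shows that the bound has the right order. Its examples use the customary step $\beta=1/\|H_*\|$.

**Theorem 5.2** *Let $\varphi$, $\lambda_{\min}$, $\lambda_{\max}$, $\gamma$, $\tau$ and $0<\theta\le1/(4\gamma)$ be given, and let $\beta=1$. For some $n$, there are a linear $f$ and a quadratic $h$ on $\Omega=[-2,2]^n$ such that the origin is a saddle point, with $\|H_*\|=1$ and least eigenvalue $-\theta$, and the following holds. For every ball $U$ centered at the origin and every large enough $\rho_1$, there is a nonempty open set of initial points from which the algorithm with tolerances (4), and any multipliers, keeps all its inner iterates in $U$ and converges to the origin.*

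*Proof* We first reduce the statement to a property of a matrix. Let $A$ be symmetric with $I-A$ nonsingular, and let $s\in\mathbb R^n$. Define

$$h(x)=1+\tfrac12x^T(I-A)x,\qquad f(x)=\varphi(1)v^Tx,\qquad v=-\frac s{\gamma-1},$$

and put $r=v+\rho(I-A)x/\varphi(1)$. While $r$ stays in a bounded set, we have $x=O(1/\rho)$ and $\nabla L_\rho/\varphi(1)=r+O(1/\rho)$. So an inner step is $r\mapsto Ar+O(1/\rho)$, and the test is $\|r\|_\infty\le1+o(1)$ as $\rho\to\infty$. For large $\rho$ the test (3) fails, and the increase of $\rho$ acts as $r\mapsto\gamma r+s$.

Write $r^\ell=A^\ell(\gamma r+s)$. Call $\ell$ a *possible stop* if $\|r^\ell\|_\infty\le1$ and $\|r^j\|_\infty\ge1$ for all $j<\ell$. It suffices to find $N$ and a compact set $K$ with nonempty interior such that

$$\text{for all }r\in K:\quad\|r^{2N-1}\|_\infty<1,\ \text{ and }r^\ell\in\operatorname{int}K\text{ at every possible stop}. \tag{12}$$

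Indeed, only boundedly many steps are involved, so by compactness (12) implies that, for large $\rho$, an outer iteration that starts from $\gamma K+s$ ends in $K$. This also applies to the first two iterations taken together. The initial points with $r\in\gamma\operatorname{int}K+s$ then have the required property.

Put $\zeta=1+\theta$. Choose $N$ with $z=\zeta^{-N}\in[1/(1+\zeta),\zeta/(1+\zeta)]$; then $N\ge2$. We have

$$\zeta^{1-N}-\zeta^{1-2N}=\zeta z(1-z)\ge\frac{\zeta^2}{(1+\zeta)^2}>\frac14\ge\gamma(\zeta-1).$$

So there are a compact interval $I_0$, whose interior contains $[1,\zeta]$, and a number $s_u$ such that

$$\gamma I_0+s_u\subset(\zeta^{1-2N},\zeta^{1-N}). \tag{13}$$

Consider variables $w=(u,\kappa,c)\in\mathbb R\times\mathbb R\times\mathbb R^N$. For a small $\mu>0$, let

$$D=\operatorname{diag}\big(\zeta,\ \mu,\ \tfrac\mu N,\tfrac{2\mu}N,\dots,\mu\big),\qquad|w|=\max\Big\{|\kappa|,\ \Big|\sum_ic_i-u\Big|\Big\}.$$

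Let $s_\kappa=2\mu^{1-N}$, and let $s_c$ solve the Vandermonde system

$$\sum_{i=1}^N(i\mu/N)^\ell[s_c]_i=2,\qquad\ell=N,\dots,2N-1.$$

Then $\|s_c\|\le c_0\mu^{1-2N}$, where $c_0$ depends only on $N$. Define $s_0=(s_u,s_\kappa,s_c)$ and

$$K_0=I_0\times[-1,1]\times\{c\mid\|c\|\le2c_0\mu^{1-N}\}.$$

For $w\in K_0$, write $w^\ell=D^\ell(\gamma w+s_0)=(u^\ell,\kappa^\ell,c^\ell)$. If $\mu$ is small, then $\kappa^\ell\ge3/2$ for $\ell<N$. For $N\le\ell\le2N-1$, we have

$$\kappa^\ell=O(\mu),\qquad\|c^\ell\|<2c_0\mu^{1-N},\qquad\sum_ic_i^\ell=2+O(\mu).$$

By (13), the positive numbers $u^\ell$, which grow by the factor $\zeta$, satisfy

$$u^{N-1}<1<u^{2N-1}<\zeta^N\le1+\zeta<3,$$

with margins that do not depend on $\mu$. Hence $|w^{2N-1}|<1$. A possible stop for $|\cdot|$ has $N\le\ell\le2N-1$, $u^\ell\ge1-O(\mu)$ and $u^{\ell-1}\le1+O(\mu)$. So $u^\ell$ is interior to $I_0$, and $w^\ell$ is interior to $K_0$. We fix $\mu$ small enough for these conclusions.

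It remains to realize $|\cdot|$ by means of a maximum norm. Let $B_0$ be the matrix with two rows such that $|w|=\|B_0w\|_\infty$. Its rows are orthogonal, with norms $1$ and $\sqrt{N+1}$. So we may define $S=((N+1)I-B_0^TB_0)^{1/2}$. Let $B$ consist of $B_0$ followed by $J$ copies of $S/\sqrt J$. Then $B^TB=(N+1)I$. If $J$ is large, $\|Sw^\ell\|_\infty/\sqrt J<1/2$ for all $w\in K_0$ and $\ell\le2N-1$. Define

$$A=\frac{BDB^T}{N+1},\qquad s=Bs_0,\qquad K=\Big\{Bw+z'\ \Big|\ w\in K_0,\ B^Tz'=0,\ \|z'\|\le\frac1{4\gamma}\Big\}.$$

We have $AB=BD$, and $A$ vanishes on the null space of $B^T$. Thus $r^\ell=Bw^\ell$ for $\ell\ge1$, while $\|r^0\|_\infty\ge3/2-1/4>1$. This proves (12).

Finally, $H_*=I-A$ has the eigenvalues $-\theta$ and $1$, and all its other eigenvalues lie in $(0,1)$. □

For $\gamma=10$, for instance, local trapping of open sets occurs for every value $\beta\theta\le1/40$, and it is impossible, under the hypotheses of Theorem 5.1, for $\beta\theta>1/9$.

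## 6 Conclusions

Bounded tolerances preserve the stationarity of infeasible limit points, as proved in [6]. With a gradient solver for the subproblems, they can also turn a nondegenerate saddle point of the infeasibility into a global attractor. No forcing function prevents this, however small it is, and small perturbations of the data do not remove it. So there are open sets of problems on which restarts always fail with the adaptive rule, whereas a single run with the original rule succeeds.

Theorem 3.1 indicates a safeguard. Under its hypotheses, and if $v_*^Tu\ne0$, convergence to the saddle point is excluded as soon as $\liminf\varepsilon_k=0$. It is therefore enough to tighten the tolerance along an arbitrarily sparse sequence of outer iterations.

Our examples depend on $\varphi$ and on the outer parameters, and their constants are extreme. They limit what can be proved, and they do not show that the phenomenon is frequent in practice. We make no claim about the active-set solver used in the Algencan software. We do not know whether two variables suffice in Theorem 4.1, nor the exact constant between the bounds of Theorems 5.1 and 5.2.
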